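\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Relaxation of Coupled Scalar Systems at Threshold:\\
Optimal Rate and Failure of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The potential of a coupled scalar system is displacement convex, and under the strictly positive gap condition its monotone minimizer is unique up to translation. We determine what this implies for density evolution started from a step, in the continuum, with continuous update functions and a compactly supported regular window. After $t$ iterations the potential is within $O(t^{-1/3})$ of its minimum, uniformly in the update functions, and this uniform rate is optimal. The iterates need not converge: for some smooth, strictly increasing update functions, the value at every position oscillates forever between $0$ and $1$. For update functions with positive continuous derivative, square integrable tails of the fixed point guarantee convergence. An example with the uniform window shows that the tail exponent $1/2$ cannot be lowered.
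\end{abstract}

\section{Introduction}

Spatially coupled systems are analyzed through their Density Evolution (DE) equations. At threshold, a scalar system that satisfies the strictly positive gap condition has a fixed point profile which connects its two phases \cite{KRU}. El-Khatib, Macris, Richardson and Urbanke \cite{EMRU} showed that the associated potential is displacement convex, and deduced that this profile is unique up to translation. They assumed that profiles approach their limits faster than $|x|^{-1-\epsilon}$. The journal version \cite{EMRU2} removed that assumption.

These results are static. However, DE is alternating minimization of the same convex potential, so one would hope to strengthen them in two ways. DE should approach the minimum value at the rate $1/t$ familiar from convex optimization with bounded level sets \cite{Beck}. It should also converge to a translate of the unique fixed point.

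The purpose of this note is to find out how much of this is true. We work in the continuum, with a compactly supported window, under the strictly positive gap condition, and we start DE from a step.
\begin{itemize}
\item The worst case over all update functions of the excess potential after $t$ iterations is of order exactly $t^{-1/3}$. The lower bound holds already for polynomial update functions (depending on $t$) whose fixed point has exponential tails.
\item For Lipschitz update functions the front moves by $O(t^{1/3})$. For any prescribed amplitude $o(t^{1/3})$, there is a smooth system whose front swings that far in both directions infinitely often. So DE can fail to converge under the hypotheses of \cite{EMRU2}.
\item For update functions with positive continuous derivative, DE converges if the fixed point has square integrable tails. This covers the tails allowed in \cite{EMRU}, and all tails $O(|x|^{-\alpha})$ with $\alpha>1/2$. For the uniform window we give a counterexample for every $\alpha<1/2$.
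\end{itemize}
Thus a tail condition, which is superfluous for unicity, is needed for convergence. Our examples are abstract update functions, and we do not claim that they come from code ensembles.

The closest results that we know concern related equations. Convergence to a bistable front with linearly stable end states is classical for reaction-diffusion equations \cite{FM} and for convolution recursions \cite{Lui}. For degenerate reaction-diffusion equations, Pol\'a\v{c}ik \cite{Pol} proves convergence up to time dependent shifts. Bethuel and Smets \cite{BS} derive the motion law of fronts when the potential has finitely many wells of finite order. Their exponent for the displacement tends to $1/3$ as the order grows, and the repulsion between fronts that they describe also drives our examples. Their constants depend on the potential. Our bound on the excess potential is uniform, and our non-convergent systems have only two global minima. Non-convergent examples for alternating minimization in finite dimension appear in \cite{BP}.

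Section~\ref{sec:setup} fixes notation and recalls what we use from \cite{KRU,EMRU,EMRU2}. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:tails} treats the role of the tails.

\section{Set Up and Inverse Profiles}\label{sec:setup}

Throughout, the window $w$ is an even probability density of bounded variation. It vanishes off $[-1,1]$ and is bounded away from zero on compact subsets of $(-1,1)$. We put $M=\|w\|_\infty\ge 1/2$, write $p^w$ for the convolution of $p$ with $w$, and set
\[
\Omega(x)=\int_{-\infty}^x\dd z\,w(z),\qquad V(x)=\int_{-\infty}^x\dd z\,\Omega(z).
\]
The \emph{update functions} $h_f,h_g:[0,1]\to[0,1]$ are continuous and non-decreasing, and they fix $0$ and $1$. A \emph{profile} is a cumulative distribution function on $\R$. Inverses are defined by $p^{-1}(u)=\inf\{x:p(x)\ge u\}$. A profile is \emph{saturated} if its inverse is bounded on $(0,1)$. Let
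\[
\phi(u,v)=\int_0^u\dd u'\,h_g^{-1}(u')+\int_0^v\dd v'\,h_f^{-1}(v')-uv .
\]
The \emph{positive gap condition} (PGC) says that $\phi\ge0$ and $\phi(1,1)=0$. The \emph{strictly positive gap condition} (SPGC) adds that $\phi$ vanishes only at $(0,0)$ and $(1,1)$. All systems below satisfy the PGC.

For profiles $f,g$ with $X=g^{-1}$ and $Y=f^{-1}$, the potential of \cite{EMRU} is
\begin{align}
\W(f,g)&=\int_\R\dd x\,\{\phi(g,f)+f\,(g-g^w)\}\nonumber\\
&=\int_\R\dd x\,\phi(g,f)\nonumber\\
&\qquad+\iint\dd u\,\dd v\,V(-|X(u)-Y(v)|).\label{eq:A}
\end{align}
Here $u,v$ range over $(0,1)$, and the second form follows by writing $f$ and $g$ as averages of steps. Let $\W_*$ be the infimum of $\W$ over pairs of profiles. We use the following known result.

\begin{theorem}[\cite{KRU}, {\cite[Secs.~IV, VI, VII]{EMRU2}}]\label{thm:known}
Under the SPGC there is a pair of profiles with $g_*=h_g(f_*^w)$ and $f_*=h_f(g_*^w)$. It is unique up to a common translation, and its translates are exactly the pairs of profiles that minimize $\W$.
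\end{theorem}

For saturated profiles, integrating the first form of $\W$ up to a large $x$ and using $\phi(1,1)=0$ gives
\begin{multline}\label{eq:B}
\W(f,g)=\iint\dd u\,\dd v\,V(Y(v)-X(u))\\
+\int\dd u\,(1-h_g^{-1})X-\int\dd v\,h_f^{-1}\,Y .
\end{multline}
This is convex in $(X,Y)$, which is the displacement convexity of \cite{EMRU}. The two partial gradients are $f^w(X(u))-h_g^{-1}(u)$ and $g^w(Y(v))-h_f^{-1}(v)$.

We also need the spatial integration identity of \cite{KRU}. For any pair of profiles put
\begin{multline*}
\Xi(u,v)=\iint_{u'<u,\,v'>v}\dd u'\dd v'\,\Omega(X(u')-Y(v'))\\
+\iint_{u'>u,\,v'<v}\dd u'\dd v'\,\Omega(Y(v')-X(u')).
\end{multline*}
Since $f^w(x)=\int\dd v\,\Omega(x-Y(v))$ and $\Omega(x)+\Omega(-x)=1$,
\begin{equation}\label{eq:C}
\Xi(u,v)=\int_0^u\dd u'f^w(X(u'))+\int_0^v\dd v'g^w(Y(v'))-uv .
\end{equation}
If $g=h_g(f^w)$, then $f^w\circ X=h_g^{-1}$ because $f^w$ is continuous. Hence $\Xi=\phi$ at a fixed point.

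We study DE started from the step $\Theta=\mathbf 1_{[0,\infty)}$:
\begin{equation}\label{eq:DE}
f_0=\Theta,\qquad g_t=h_g(f_t^w),\qquad f_{t+1}=h_f(g_t^w).
\end{equation}
These profiles are saturated. With $X_t=g_t^{-1}$ and $Y_t=f_t^{-1}$, the \emph{excess potential} and the \emph{front position} are
\[
\Delta_t=\W(f_t,g_t)-\W_*,\qquad x_t=Y_t(1/2).
\]
Each update minimizes \eqref{eq:B} in one argument. So $\Delta_t$ is non-increasing, and
\begin{equation}\label{eq:budget}
\int_\R\dd x\,\phi(g_t,f_t)\le\W(\Theta,\Theta)=V(0)\le\tfrac12 .
\end{equation}
Under the SPGC this confines the transition of $f_t$ and $g_t$ from $\delta$ to $1-\delta$ to a distance from $x_t$ that is bounded in $t$, for each $\delta>0$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Rate of Relaxation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Under the SPGC, for all $t\ge1$,
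\begin{equation}\label{eq:rate}
\Delta_t\le 17\,(M/t)^{1/3}.
\end{equation}
If moreover $h_f$ is Lipschitz, then $|x_t|\le Ct^{1/3}$, where $C$ depends on the system.
\end{theorem}

We will bound the excess potential by its decrease in one step, as in the energy-dissipation method (see e.g.\ \cite{OSW}). The difficulty is that there is no uniform bound on the distance from $Y_t$ to the minimizer. Two lemmas replace such a bound. The first provides a competitor of controlled width.

\begin{lemma}\label{lem:compress}
Assume the PGC. For every pair of profiles $f,g$ and every $R>0$, there is a pair whose inverses take values in $[-R,R]$ and whose potential is at most $\W(f,g)+4/R$.
\end{lemma}

\begin{IEEEproof}
Let $\mu=\dd f+\dd g$, $\rho(x)=\mu([x-1,x+1])$ and $\varepsilon=2/R$. Since $\int\rho=4$, there is a Lipschitz map $\theta:\R\to[-R,R]$ with $\theta'=\min(1,\rho/\varepsilon)$. Take the pair with inverses $\theta\circ X$ and $\theta\circ Y$. The first term of \eqref{eq:A} becomes $\int\dd x\,\theta'\phi(g,f)$, so it does not increase.

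In the second term, the contribution of two points $x<y$ increases by at most $1/2$, and it increases only if $\theta(y)-\theta(x)<\min(1,y-x)$. In that case $\rho(z)<\varepsilon$ for some $z\in(x,y)$. We claim that $\mu([z,y])<\varepsilon$. Otherwise $y-z>1$, and there is a measure $\mu'\le\mu$ of mass $\varepsilon$ on $[z,y]$. This gives the contradiction
\[
\theta(y)-\theta(z)\ge\frac1\varepsilon\int_z^y\dd s\,\mu'([s-1,s+1])\ge1 .
\]
Likewise $\mu([x,z])<\varepsilon$, so $\mu([x,y])<2\varepsilon$. The points that form such a pair with a given point have $\mu$-mass at most $2\varepsilon$ on each side of it. The total increase is therefore at most $2\varepsilon=4/R$.
\end{IEEEproof}

For parabolic equations, the solution issued from a step stays steeper than every stationary solution (see \cite{DGM}). The second lemma rests on a version of this principle that holds for all our windows, at the price of a shift by $2$.

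\begin{lemma}\label{lem:steep}
Assume the SPGC. If $f_t(x)>f_*(x-s)$, then
\begin{align}
f_t(y)&\ge f_*(y-s-2)\quad\text{for } y\ge x,\label{eq:st1}\\
g_t(y)&\ge g_*(y-s-2)\quad\text{for } y\ge x+1.\label{eq:st2}
\end{align}
The same holds with $f$ and $g$ exchanged. Moreover,
\begin{equation}\label{eq:sqrt}
\int_\R\dd x\,\sqrt{\phi(g_t(x),f_t(x))}\le6 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The implication \eqref{eq:st1} is clear for $t=0$. Assume it at time $t$. Applying one update gives \eqref{eq:st2}.

Now let $g_t(x)>g_*(x-s)$. Then $f_t(x')>f_*(x'-s)$ for some $x'\le x+1$, so $f_t(y)\ge f_*(y-s-2)$ for $y\ge x+1$. Hence $g_t(y)\ge g_*(y-s-2)$ for $y\ge x+2$. For $x\le y\le x+2$ this inequality follows from $g_t(y)\ge g_t(x)>g_*(x-s)$. This proves the exchanged statements at time $t$. The same argument passes from $g_t$ to $f_{t+1}$ and completes the induction.

Let $X_*,Y_*$ be the inverses of $g_*,f_*$, and suppose that $Y_*(v)<X_*(u)+1$. Then, for every $x$,
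\begin{equation}\label{eq:near}
u<g_t(x)\ \Longrightarrow\ v\le f_t(x+3).
\end{equation}
Indeed, pick $z<X_*(u)$ with $z+1>Y_*(v)$. We have $g_t(x)>g_*(z)$, and so $f_t(x+3)\ge f_*(z+1)\ge v$.

Write $\phi(g_t(x),f_t(x))$ as the function $\Xi$ of the fixed point. By \eqref{eq:near}, applied at $x$ and at $x-3$, the first integrand vanishes outside $[g_t(x-3),g_t(x)]\times[f_t(x),f_t(x+3)]$. The second integrand is treated symmetrically. Thus
\begin{multline*}
\phi(g_t(x),f_t(x))\le(g_t(x+3)-g_t(x-3))\\
\times(f_t(x+3)-f_t(x-3)).
\end{multline*}
Each factor has integral $6$, so Cauchy--Schwarz gives \eqref{eq:sqrt}.
\end{IEEEproof}

A last lemma converts a bound on the excess potential into a bound on the displacement.

\begin{lemma}\label{lem:drift}
Assume the PGC, and let $h_f$ be Lipschitz. If $\min_u\phi(u,v)>0$, then there is a $C$ such that, for all $t'>t$,
\[
|Y_{t'}(v)-Y_t(v)|\le C\big(1+\sqrt{(t'-t)\Delta_t}\big).
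\]
In particular, \eqref{eq:rate} implies $|Y_t(v)|=O(t^{1/3})$.
\end{lemma}

\begin{IEEEproof}
Let $L$ be the Lipschitz constant. Then
\begin{align*}
\Delta_t-\Delta_{t+1}&\ge\int_\R\dd x\int_{f_{t+1}(x)}^{f_t(x)}\dd v'\,(h_f^{-1}(v')-g_t^w(x))\\
&\ge\|f_{t+1}-f_t\|_2^2/(2L).
\end{align*}
Choose an interval $I$ around $v$ with $\phi\ge c$ on $[0,1]\times I$. By \eqref{eq:budget}, the oscillation of $Y_t$ on $I$ is bounded uniformly in $t$. Also $\|Y_{t+1}-Y_t\|_\infty\le2$, because this holds for $t=0$ and DE preserves order and commutes with translations. So for an interval $J_t$ of bounded length,
\begin{align*}
\int_I\dd v'\,|Y_{t+1}-Y_t|&\le\int_{J_t}\dd x\,|f_{t+1}-f_t|\\
&\le C\sqrt{\Delta_t-\Delta_{t+1}} .
\end{align*}
Summing over time and using Cauchy--Schwarz proves the first claim. The second follows by summing over dyadic time intervals.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
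At $(X_t,Y_t)$ the gradient of \eqref{eq:B} in $X$ vanishes, and the gradient in $Y$ is $r=g_t^w\circ Y_t-h_f^{-1}$. Put $D=\int\dd v\,|r|$ and $S(v)=\int_0^v\dd v'\,r(v')$. By \eqref{eq:C} for the pair $(f_t,g_t)$,
\[
S(v)=\Xi(u,v)-\phi(u,v)\ge-\phi(u,v)\quad\text{for all }u .
\]
Taking $u=v=1$ gives $S(1)=0$, so $|S|\le D/2$. By Fubini's theorem and \eqref{eq:sqrt},
\begin{align*}
\int\dd v\,r\,Y_t&=-\int_\R\dd x\,S(f_t(x))\\
&\le\int_\R\dd x\,\min\{\phi(g_t,f_t),D/2\}\le6\sqrt{D/2}.
\end{align*}
Apply Lemma~\ref{lem:compress} to $(f_*,g_*)$, and let $\hat X,\hat Y$ be the resulting inverses. Displacement convexity gives
\[
\Delta_t\le\int\dd v\,r\,(Y_t-\hat Y)+\frac4R\le6\sqrt{D/2}+DR+\frac4R .
\]
Optimizing over $R$ yields $\Delta_t\le9\sqrt D$.

For fixed $X_t$, the integrand of \eqref{eq:B} at $v$ is a convex function of $Y(v)$ with $M$-Lipschitz derivative, and $Y_{t+1}(v)$ minimizes it. Hence
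\[
\Delta_t-\Delta_{t+1}\ge\frac1{2M}\int\dd v\,r^2\ge\frac{D^2}{2M}\ge\frac{\Delta_t^4}{2\cdot9^4M}.
\]
As long as $\Delta_{t+1}>0$, convexity of $s\mapsto s^{-3}$ gives $\Delta_{t+1}^{-3}-\Delta_t^{-3}\ge1/(4374M)$. Since $4374<17^3$, this proves \eqref{eq:rate}. The bound on $x_t$ follows from Lemma~\ref{lem:drift}.
\end{IEEEproof}

\section{Slow and Oscillating Systems}\label{sec:lower}

We now show that both exponents in Theorem~\ref{thm:upper} are optimal, for every window of Section~\ref{sec:setup}.

\begin{theorem}\label{thm:lower}
In both statements below, the system satisfies the SPGC and has $h_f=h_g=h$ with $1/2\le h'\le3/2$.

(i) There is a $c=c(w)>0$ such that, for every large $t$, some polynomial $h$ has a fixed point with exponential tails and satisfies $\Delta_t\ge ct^{-1/3}$ and $|x_t|\ge ct^{1/3}$.

(ii) For every sequence $\eta_t\to0$ there is an $h\in C^\infty[0,1]$ for which each of the inequalities
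\[
\Delta_t\ge\eta_tt^{-1/3},\qquad x_t\le-\eta_tt^{1/3},\qquad x_t\ge\eta_tt^{1/3}
\]
holds for infinitely many $t$, and for which, at every $x\in\R$,
\[
\liminf_{t\to\infty}f_t(x)=0,\qquad\limsup_{t\to\infty}f_t(x)=1 .
\]
\end{theorem}

The construction starts from a system whose two EXIT curves coincide along a segment. The step then splits into two fronts joined by a ramp, and the ramp pushes them apart. A small perturbation restores the SPGC.

Let $\A$ be the convex set of functions $a:[0,1]\to[0,\infty)$ such that $a'$ is $\frac12$-Lipschitz and $a,a'$ vanish at both end points. For $a\in\A$ take $h_f=h_g=h$, where $h(u)=u-a'(u)$. Since $\int_0^uh^{-1}$ is the Legendre transform of $z^2/2-a(z)$,
\begin{align*}
\phi(u,v)&=\tfrac12(u-v)^2+\hat a(u)+\hat a(v),\\
\hat a(u)&=\max_{z\in[0,1]}\{a(z)-\tfrac12(u-z)^2\}.
\end{align*}
Extend $a$ by zero. The inequalities $0\le a(u+d)\le a(u)+a'(u)d+d^2/4$ give $(a')^2\le a$, and then
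\begin{equation}\label{eq:ahat}
a\le\hat a\le a+(a')^2\le2a .
\end{equation}
So the PGC holds on $\A$, and the SPGC holds exactly when $a>0$ on $(0,1)$.

For fixed $t$, the values $f_t(x)$ and $\W(f_t,g_t)$ depend continuously on $a$ in the $C^1$ norm. By Lemma~\ref{lem:compress}, $\W_*$ is an infimum over saturated pairs, hence an infimum of continuous functions of $a$. Thus \emph{$\Delta_t$ is lower semicontinuous in $a$}. The SPGC is dense in $\A$, so \eqref{eq:rate} holds on all of $\A$.

Write $p_{2t}=f_t$, $p_{2t+1}=g_t$ and $P_n=p_n^{-1}$. Then $p_{n+1}=h(p_n^w)$, and $\|P_{n+1}-P_n\|_\infty\le1$ by the comparison used in Lemma~\ref{lem:drift}.

We compare $p_n$ with translates of the fixed point of a modified system, in the spirit of the wave speed estimates of \cite{KRU}. Suppose that $a>0$ on $(\gamma,1)$. Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,\gamma]$ and to $0$ near $1$. Put $\tau(u)=(\varepsilon u\zeta(u))'$, where $\varepsilon>0$ is so small that $|\tau'|\le1/3$.

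The \emph{tilted} update function vanishes on $[0,\varepsilon]$ and has inverse $h^{-1}+\tau$. Tilting replaces $\hat a$ by
\[
\tilde a(u)=\hat a(u)+\varepsilon u\zeta(u),
\]
so the tilted system satisfies the SPGC. Exchanging the two profiles of its fixed point gives another fixed point. By unicity they are equal, say to $q$. Thus $q$ is continuous and
\begin{equation}\label{eq:tilt}
q^w=h^{-1}(q)+\tau(q)\quad\text{wherever }q>0 .
\end{equation}
Moreover $q=0$ wherever $q^w\le\varepsilon$. We translate $q$ so that $\{q>0\}=(0,\infty)$, and we put $Q=q^{-1}$. Then $q\le\Theta$. Also $Q(\varepsilon)\le1$, because $q(x+1)\ge q^w(x)>\varepsilon$ for $x>0$.

\begin{lemma}\label{lem:width}
For all $x$ we have
\begin{equation}\label{eq:slope}
q(x+1)-q(x-1)\ge\sqrt{8\tilde a(q(x))}.
\end{equation}
Let $0<u_1<u_2<1$ and $\eta>0$. If $\tilde a\ge\eta$ on $[u_1,u_2]$, then
\begin{equation}\label{eq:W1}
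Q(u_2)-Q(u_1)\le2+(u_2-u_1)/\sqrt\eta .
\end{equation}
If $\tilde a\le\eta$ on $[u_1,u_2]$, then
\begin{equation}\label{eq:W2}
Q(u_2)-Q(u_1)\ge\frac1{4M}\Big\lfloor\frac{u_2-u_1}{6\sqrt\eta}\Big\rfloor .
\end{equation}
If $a>0$ on $(0,1)$, the same bounds hold for the untilted fixed point, with $\hat a$ in place of $\tilde a$.
\end{lemma}

\begin{IEEEproof}
On the diagonal, the identity $\Xi=\phi$ reads
\[
\tilde a(u)=\iint_{u'<u<v'}\dd u'\dd v'\,\Omega(Q(u')-Q(v')).
\]
The integrand is at most $1/2$. For $u=q(x)$ it vanishes unless $u'\ge q(x-1)$ and $v'\le q(x+1)$. This gives \eqref{eq:slope}. Summing \eqref{eq:slope} over disjoint subintervals of $[Q(u_1),Q(u_2)]$ of length $2$ gives \eqref{eq:W1}.

Suppose that $Q$ increases by at most $1/(4M)$ on $[u-3\sqrt\eta,u+3\sqrt\eta]$. Then the integrand is at least $1/4$ on a square of area $9\eta$, so $\tilde a(u)>\eta$. This proves \eqref{eq:W2}.
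\end{IEEEproof}

The next lemma says that the lower levels move to the left for as long as the level $\gamma$ has not moved far to the right.

\begin{lemma}\label{lem:push}
Let $0<\beta<\gamma$, let $a\le\varepsilon$ on $[\beta,\gamma]$, and put
\[
\ell=\frac{\gamma-\beta}{400M\sqrt\varepsilon}.
\]
Suppose that $\ell\ge1$, that $N\varepsilon/M\le\ell$, and that $P_n(\gamma)\le\ell$ for all $n\le N$. Then
\[
P_N(v)\le Q(v)-N\varepsilon/M\quad\text{for }0<v\le\gamma .
\]
\end{lemma}

\begin{IEEEproof}
Let $m=(\beta+\gamma)/2$ and $s=\varepsilon/M$. By \eqref{eq:ahat}, $\tilde a\le3\varepsilon$ on $[\beta,\gamma]$. Applying \eqref{eq:W2} to both halves of this interval gives $Q(m)\ge2\ell$ and $Q(\gamma)\ge Q(m)+2$. We show by induction that, for $n\le N$,
\[
p_n(x)\ge\min\{q(x+ns),\gamma\}.
\]
This holds for $n=0$. Assume it for some $n<N$, and put $y=x+(n+1)s$.

If $y\ge Q(m)$, then $x\ge\ell$, so $p_{n+1}(x)\ge\gamma$ by hypothesis. If $y<Q(m)$, then $q<\gamma$ on $(-\infty,y+1]$. Since $q^w$ is $M$-Lipschitz, we get
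\[
p_n^w(x)\ge q^w(y-s)\ge q^w(y)-\varepsilon .
\]
As $\tau=\varepsilon$ on $[0,\gamma]$, \eqref{eq:tilt} now gives $p_{n+1}(x)\ge q(y)$.
\end{IEEEproof}

\begin{proposition}\label{prop:two}
Let the zero set of $a\in\A$ in $(0,1)$ be $[\beta,\gamma]$, where $0<\beta<\gamma<1$, and let $0<v<\beta$. Then there is a $c>0$ such that, for all large $t$,
\[
Y_t(v)\le-ct^{1/3},\qquad\Delta_t\ge ct^{-1/3}.
\]
\end{proposition}

\begin{IEEEproof}
Lemma~\ref{lem:drift}, applied at a level in $(\gamma,1)$, gives $P_n(\gamma)\le Cn^{1/3}$. Fix $\zeta$, and take $N=2t$ and $\varepsilon=\lambda N^{-2/3}$. Then $\ell$ is a constant times $\lambda^{-1/2}N^{1/3}$. For a small fixed $\lambda$ and all large $N$, Lemma~\ref{lem:push} therefore gives
\[
Y_t(v)\le Q(v)-\lambda N^{1/3}/M .
\]
We claim that $Q(v)=o(N^{1/3})$. Fix $\delta\in(0,v)$. On $[\varepsilon,\delta]$ apply \eqref{eq:W1} to dyadic intervals, using $\tilde a(u)\ge\varepsilon u$. On $[\delta,v]$ apply it once, using $\tilde a\ge a>0$. Together with $Q(\varepsilon)\le1$ this gives
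\[
Q(v)\le C\big(\log(1/\varepsilon)+\sqrt{\delta/\varepsilon}\big)+C_\delta,
\]
with $C$ independent of $\delta$. Since $\delta$ is arbitrary, the claim follows, and so does the bound on $Y_t(v)$.

Lemma~\ref{lem:drift} also gives $Y_t(v)\ge-Ct^{1/3}$. So for a large fixed integer $K$ and all large $t$,
\[
t^{1/3}\le Y_t(v)-Y_{Kt}(v)\le C\big(1+\sqrt{Kt\Delta_t}\big).
\]
This is the bound on $\Delta_t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $\A^\infty$ consist of those $a\in\A$ whose extension by zero is $C^\infty$. With the $C^\infty$ topology it is a complete metric space. Let $\mathcal B$ be the set of $a\in\A^\infty$ that satisfy the hypothesis of Proposition~\ref{prop:two} with $\beta>1/2$. Taking $v\in(1/2,\beta)$, we find for each $a\in\mathcal B$ a $c>0$ such that, for all large $t$,
\begin{equation}\label{eq:open}
f_t(-ct^{1/3})>1/2,\qquad\Delta_t>ct^{-1/3}.
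\end{equation}
For fixed $t$ and $c$, these conditions are open in $\A$ for the $C^1$ norm.

(i) Fix $a\in\mathcal B$ with $|a''|\le1/4$, and write $a=u^2(1-u)^2a_1$ with $a_1$ smooth. Given a large $t$, replace $a_1$ by a strictly positive polynomial that is close to it in $C^2$. The new $a$ lies in $\A$ and satisfies both \eqref{eq:open} and the SPGC. By \eqref{eq:W1}, its fixed point crosses each dyadic range of levels near $0$ or $1$ in bounded length. So the tails are exponential.

(ii) We may assume that $\eta_t\ge t^{-1/6}$. We first show that $\mathcal B$ is dense in $\A^\infty$. By taking convex combinations, it suffices to approximate an $a$ with $a>0$ on $(0,1)$ and $\|a''\|_\infty<1/2$. Let $\chi\ge0$ be smooth, with zero set $[1,2]$, and equal to $1$ on $[3,\infty)$. All derivatives of $a$ vanish at $1$, so $a(u)\chi((1-u)/\delta)$ tends to $a$ in $C^\infty$ as $\delta\to0$. For small $\delta$ this function lies in $\mathcal B$.

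Let $O_k$ be the set of $a\in\A^\infty$ such that, for some $t\ge k$,
\[
f_t(-\eta_tt^{1/3})>1/2\quad\text{and}\quad\Delta_t>\eta_tt^{-1/3}.
\]
It is open and contains $\mathcal B$, so it is dense. The reflection $a(u)\mapsto a(1-u)$ turns $f_t(x)$ into $1-f_t(-x)$ for $t\ge1$, and the image of $O_k$ is again open and dense. So is the set of $a$ that are positive on $[1/k,1-1/k]$.

By Baire's theorem, some $a$ belongs to these three sets for all $k\ge2$. It satisfies the SPGC, and each of the three inequalities holds infinitely often. The last assertion follows because $x_t$ is unbounded in both directions, while the transition has bounded width by \eqref{eq:budget}.
\end{IEEEproof}

The proof shows that the behavior in (ii) is generic in $\A^\infty$.

\section{Tails and Convergence}\label{sec:tails}

In this section we find the tail exponent at which convergence can start to fail.

\begin{theorem}\label{thm:conv}
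Assume the SPGC, and let $h_f,h_g$ have positive continuous derivatives on $(0,1)$. If
\begin{equation}\label{eq:L2}
\int_{-\infty}^0\dd x\,f_*g_*+\int_0^\infty\dd x\,(1-f_*)(1-g_*)<\infty,
\end{equation}
then $(f_t,g_t)$ converges uniformly to a translate of $(f_*,g_*)$.
\end{theorem}

\begin{theorem}\label{thm:half}
Let $w=\frac12\mathbf 1_{[-1,1]}$ and $0<\alpha<1/2$. There is a system that satisfies the hypotheses of Theorem~\ref{thm:conv} other than \eqref{eq:L2}, whose fixed point approaches its limits as $O(|x|^{-\alpha})$, and for which
\[
x_t\le-c\,t^{(1-2\alpha)/3}\quad\text{for all large }t .
\]
In particular $f_t(x)\to1$ for every $x$.
\end{theorem}

By reflection one obtains $f_t(x)\to0$ instead. In coding terms, decoding then succeeds at the threshold although a standing front exists. We do not decide the case $\alpha=1/2$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
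If $x$ lies in the support of one of $\dd f_*,\dd g_*$, then $(x-1,x+1)$ lies in the support of the other. So $f_*,g_*$ are continuous and strictly increasing, and the slopes of $f_*^w,g_*^w$ are bounded away from zero on compact sets. We normalize $f_*(0)=1/2$.

By \eqref{eq:budget}, the pairs $(f_t,g_t)(\cdot+x_t)$ are tight. By Theorem~\ref{thm:upper} and Fatou's lemma in \eqref{eq:A}, every limit point is a minimizer. Theorem~\ref{thm:known} then gives
\begin{equation}\label{eq:shape}
(f_t,g_t)(\cdot+x_t)\to(f_*,g_*)\quad\text{uniformly}.
\end{equation}
It remains to show that $x_t$ converges. We run DE with the core of the front held in place, and show that the total force needed to hold it is finite.

\emph{Step 1: the constrained iteration.} Define
\[
F(x)=\begin{cases}0,&x<0,\\ f_*(\min\{x,1\}),&0\le x\le4,\\ f_*(x-3),&x>4,\end{cases}
\]
and define $G$ from $g_*$ in the same way. Put $F_0=F$ and
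\[
G_n=\max\{G,h_g(F_n^w)\},\quad F_{n+1}=\max\{F,h_f(G_n^w)\}.
\]
These profiles increase with $n$, lie below $f_*,g_*$, and agree with them on $[0,1]$. Outside $[0,5]$ each maximum equals its second argument. Moreover $F_n=0$ on $(-\infty,-2n)$ and $F_n=f_*(\cdot-3)$ on $[4+2n,\infty)$.

Let $e_n=(f_*-F_n)+(g_*-G_n)$. We claim that
\begin{equation}\label{eq:sum}
\sum_n\int_J\dd x\,e_n<\infty\quad\text{for every compact }J .
\end{equation}
Use \eqref{eq:C} at $(1,1)$ for the pair $(F_n,G_n)$, together with $\phi(1,1)=0$. This gives the balance of forces
\begin{multline}\label{eq:force}
\int\dd u\,(h_g^{-1}-F_n^w\circ G_n^{-1})+\int\dd v\,(h_f^{-1}-G_n^w\circ F_{n+1}^{-1})\\
=\int_\R\dd x\,(F_{n+1}-F_n)\,(G_n^w)' .
\end{multline}
We have $(G_n^w)'(x)\le Mg_*(x+1)$. So the sum over $n$ of the right side is at most
\[
M\int_\R\dd x\,(f_*-F)\,g_*(\cdot+1)\le M\int_{-\infty}^1\dd x\,f_*g_*+3M,
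\]
which is finite by \eqref{eq:L2}.

Both integrands on the left of \eqref{eq:force} are non-negative, because $G_n\ge h_g(F_n^w)$ and $F_{n+1}\ge h_f(G_n^w)$. Keeping only the levels attained on $[0,1]$, we see that the left side is at least
\[
\int_{[0,1]}\dd g_*\,(f_*-F_n)^w+\int_{[0,1]}\dd f_*\,(g_*-G_n)^w .
\]
This proves \eqref{eq:sum} for compact $J\subset(-1,2)$.

Now let $J$ be a non-degenerate compact interval disjoint from $[0,1]$. On $J$ the function $g_*-G$ is bounded away from zero, and $f_*^w$ stays in a compact subset of $(0,1)$. Since $h_g'>0$, we have on $J$
\begin{align*}
g_*-G_n&=\min\{g_*-G,\;h_g(f_*^w)-h_g(F_n^w)\}\\
&\ge c\,(f_*-F_n)^w .
\end{align*}
Similarly $f_*-F_{n+1}\ge c\,(g_*-G_n)^w$ on $J$. So if \eqref{eq:sum} holds for $J$, then $\sum_n\int_J\dd x\,e_n^w<\infty$, and \eqref{eq:sum} holds for all compact subsets of $J+(-1,1)$. Repeating this proves the claim. In particular $F_n\to f_*$ almost everywhere.

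\emph{Step 2: replacing the constraint by shifts.} Put $c_n=C\int_{-1}^7\dd x\,e_n$, where $C$ is $M$ divided by a positive lower bound for the slopes of $f_*^w$ and $g_*^w$ on $[0,6]$. The $c_n$ are summable, and we consider only $n$ so large that $c_n\le1$. For $x\in[0,5]$ we have $F_n^w(x+c_n)\ge f_*^w(x)$ and $G_n^w(x+c_n)\ge g_*^w(x)$. The constraint is inactive elsewhere. So, for all $x$,
\begin{align*}
h_g(F_n^w(x+c_n))&\ge G_n(x),\\
h_f(G_n^w(x+c_n))&\ge F_{n+1}(x).
\end{align*}
Therefore
\begin{equation}\label{eq:trap}
f_t\ge F_n(\cdot-s)\ \Longrightarrow\ f_{t+1}\ge F_{n+1}(\cdot-s-2c_n).
\end{equation}

\emph{Step 3: trapping the front.} Given $\eta\in(0,1)$, fix $n$ with $2\sum_{k\ge n}c_k<\eta$. We claim that, for all large $t$,
\[
f_t(x_t+\eta+y)\ge F_n(y)\quad\text{for all }y .
\]
For $y<-2n$ this is trivial. On $[-2n,4+2n]$ it follows from \eqref{eq:shape}, since $f_*(y+\eta)>f_*(y)\ge F_n(y)$. For $y>4+2n$ it follows from \eqref{eq:st1} with $s=x_t+1$, since $f_t(x_t)=1/2>f_*(-1)$.

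Iterating \eqref{eq:trap} gives $f_{t+k}\ge F_{n+k}(\cdot-x_t-2\eta)$ for all $k$. Hence $\limsup_kx_k\le x_t+2\eta$. The hypotheses are invariant under the reflection $p(x)\mapsto1-p(-x)$, so also $\liminf_kx_k\ge x_t-2\eta$ for all large $t$. As $\eta$ is arbitrary, $x_t$ converges.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:half}]
We repeat the flat segment of Proposition~\ref{prop:two} at all scales. Let $b:(0,\infty)\to[0,1]$ be smooth, with $b(8z)=b(z)$, $b=1$ on $[1,4]$ and $b=0$ on $[5,6]$. Write $z=1-u$ and $\nu=2+2/\alpha$, and take
\[
a(u)=\kappa u^2\big(z^2b(z)+z^\nu\big).
\]
For a small $\kappa\in(0,1)$ this function lies in $\A$. It is smooth and positive on $(0,1)$. Apply \eqref{eq:W1} to the untilted fixed point on dyadic intervals. This shows that the left tail is exponential, and that $f_*^{-1}(1-z)=O(z^{1-\nu/2})=O(z^{-1/\alpha})$. So the tails are as claimed.

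Let $\delta=8^{-k}$ be small, and put
\[
R=\delta^{-1/\alpha},\qquad\beta=1-6\delta,\qquad\gamma=1-5\delta .
\]
Note that $\delta^\nu=\delta^2/R^2$. Take $\zeta(u)=\zeta_0(z/\delta)$, where $\zeta_0$ is a fixed smooth cutoff equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Then $|\tau|\le C\varepsilon/\delta$ and $|\tau'|\le C\varepsilon/\delta^2$, and $\tau\ge0$ unless $z\in[2\delta,3\delta]$.

We have $\tilde a\ge cu^2$ on $[0,1/2]$ and $\tilde a\ge c(z^\nu+\varepsilon)$ on $[1/2,\gamma]$. So \eqref{eq:W1}, summed over dyadic intervals, gives
\begin{align}
Q(1/2)&\le C\log(1/\varepsilon),\label{eq:Q1}\\
Q(\gamma)-Q(1/2)&\le C\big(\log(1/\delta)+\varepsilon^{1/\nu-1/2}\big).\label{eq:Q2}
\end{align}
We use two values of $\varepsilon$. The first controls the level $\gamma$, and the second moves the front.

First take $\varepsilon=K\delta^\nu$, where $K\ge1$ is fixed and $\delta$ is small depending on $K$. Put $s=C_1\varepsilon/\delta^2$. We claim that, for a large constant $C_1$ independent of $K$,
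\begin{equation}\label{eq:right}
h(q^w(y+s))\ge q(y)\quad\text{for all }y .
\end{equation}
By \eqref{eq:tilt}, it suffices to show that $q^w(y+s)-q^w(y)\ge\|\tau\|_\infty$ when $1-q(y)\in[2\delta,3\delta]$.

Suppose that $1-q\ge\delta$ on $[y,y+s]$. Then $\tilde a(q)\ge c\delta^2$ there. For the uniform window $(q^w)'(x)=\frac12(q(x+1)-q(x-1))$, so by \eqref{eq:slope} $q^w$ gains at least $c\delta s=cC_1\varepsilon/\delta$. Otherwise $q$ gains at least $\delta$, and by \eqref{eq:tilt} $q^w$ gains at least $\delta/3$. In both cases the gain exceeds $\|\tau\|_\infty$, which proves \eqref{eq:right}.

By induction $p_n\ge q(\cdot-ns)$. With \eqref{eq:Q1} and \eqref{eq:Q2} this gives
\begin{equation}\label{eq:apriori}
P_n(\gamma)\le C\big(\log(1/\delta)+K^{1/\nu-1/2}R+Kn/R^2\big),
\end{equation}
where $C$ does not depend on $K$ or $\delta$.

Next take $\varepsilon=(6\delta)^\nu$. Then $a\le\varepsilon$ on $[\beta,\gamma]$, and the length $\ell$ of Lemma~\ref{lem:push} is a fixed multiple of $R$. Choose $K$ large and then $\lambda>0$ small. By \eqref{eq:apriori}, $P_n(\gamma)\le\ell$ for all $n\le\lambda R^3$ and all small $\delta$. For $N\le\lambda R^3$ we also have $N\varepsilon/M=O(\delta^2R)$, which is less than $\ell$. So Lemma~\ref{lem:push} and \eqref{eq:Q1} give
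\[
P_N(1/2)\le C\log R-cN\delta^2/R^2 .
\]
Given a large $N=2t$, take the largest $\delta=8^{-k}$ with $N\le\lambda R^3$. Then $R$ is of order $t^{1/3}$, and $x_t\le C\log R-cR^{1-2\alpha}$. This proves the bound on $x_t$. Finally, $f_t(x)\to1$ by \eqref{eq:budget}.
\end{IEEEproof}

\end{document}
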